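# The exact minimax loss of adaptive rejection sampling, and optimal rates under unknown smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive rejection sampler learns its envelope from its own evaluations of the target density. For $s$-Hölder densities on $[0,1]^d$ that are bounded below, with $s\le 1$, Achddou, Lam-Weil, Carpentier and Blanchard showed that the minimax number of rejections in $n$ evaluations is $n^{1-s/d}$ up to logarithmic factors. Their algorithm must be given the parameters of the class. We improve this theorem in two directions. First, in the same model, we determine the minimax loss up to a factor $1+o(1)$ and give a perfect sampler that attains it. Second, we remove the need to know the parameters. We prove that this is impossible under the original loss, but possible when acceptance may be postponed and accuracy is measured in total variation. Our sampler returns $N$ points after $N+O(N^{1-s/d})$ expected evaluations, and their joint law is within $O(N^{-s/d})$ of that of an i.i.d. sample. The result extends to $s>1$, and we prove a matching lower bound.

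## 1. Introduction

Many statistical procedures need independent draws from a density $f$ that is available only through expensive evaluations. Rejection sampling (von Neumann, 1951; Devroye, 1986) provides them when an *envelope* $G\ge f$ is known. It draws $X$ from the density proportional to $G$ and keeps it with probability $f(X)/G(X)$. Every rejection wastes one evaluation.

### 1.1 Adaptive rejection sampling

The probability of rejection is $1-1/\int G$, so the envelope should be as low as possible. An adaptive sampler lowers it as evaluations accumulate, relying on the regularity of $f$ between the evaluated points. We ask two questions. Exactly how many rejections are unavoidable when this regularity is known? What can be done when it is not?

### 1.2 Literature review

**Closely related works.** Erraqabi et al. (2016) obtained a rejection rate of order $(\log n/n)^{s/(3s+d)}$ for $s\le2$. Achddou et al. (2019) improved this for $s\le1$ with their algorithm NNARS. Their main theorem bounds its expected loss by a constant times
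$$(\log n)^{1/2+s/d}\,n^{1-s/d}+\log^2n ,$$
provided it is given the exponent $s$, the Hölder constant $H$ and a lower bound $c$ on $f$. For $H=1$ they also prove the minimax lower bound $3^{-1}2^{-1-3s-2d}5^{-s/d}n^{1-s/d}$. We know of no sharper published bounds for this problem. Awan and Rao (2023) modify NNARS for privacy purposes, still with known parameters. Holzmüller and Bach (2025) study the accuracy of a single draw from a smooth Gibbs density.

Caffo et al. (2002) replace the unknown rejection constant of a fixed proposal by the largest density ratio observed so far. Raff et al. (2023) combine this idea with a learned proposal, without a bound on the rejection rate. Shin et al. (2026) study parameter-free approximate rejection sampling from a given proposal. Our calibration step is a multiscale version of the idea of Caffo et al., analysed with the tolerance-limit argument of Wilks (1941).

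**Other related works.** Adaptive envelopes were introduced for log-concave densities by Gilks and Wild (1992). Lipschitz densities are treated by Devroye (1986) and Beliakov (2005). The envelope of our first algorithm is the extension formula of McShane (1934), familiar in global optimization (Shubert, 1972). The factor $\Gamma(1+1/d)/2$ appears in the recovery of Lipschitz functions from uniform random points (Hinrichs et al., 2019, Proposition 6).

Our second algorithm takes its Poisson ordering and stopping rule from A* sampling (Maddison et al., 2014; Maddison, 2016). It avoids a logarithm by fitting at a coarser scale where the design has holes, as Krieg and Sonnleitner (2024) do. Our results on adaptation parallel those for confidence sets, which cannot adapt under full coverage (Low, 1997) but can when coverage is relaxed (Cai et al., 2014).

### 1.3 Our contributions

Write $a=s/d$, and let $\mathcal F$ be the class of densities defined in Assumption 4.

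- **The exact minimax loss.** In the model of Achddou et al., for $s<1$, the minimax loss is
$$(1+o(1))\ \frac{H\,\Gamma(1+a)}{2^s(1-a)}\ \Big(\max_{f\in\mathcal F}\int f^{-a}\Big)\ n^{1-a}.$$
For $s=1$ we also obtain the constant, which then involves $\nabla f$. For $s=d=1$ and $H\le1$ the loss is $(H/2+o(1))\log n$, whereas the earlier bounds were of orders $1$ and $\log^2n$. One perfect sampler attains all these values (Theorem 5 and Corollary 9).
- **No adaptation under the original loss.** An algorithm with worst-case loss $o(n)$ on $\mathcal F$ has loss at least of order $Hn^{1-a}$ even on the uniform density (Theorem 8).
- **Optimal adaptation in total variation.** A second sampler knows neither $(s,H,c)$ nor the normalizing constant. Its rejection rate and the total variation error of its *whole* output are both $O(N^{-a})$ (Theorem 7), and their sum cannot be of smaller order (Theorem 10). For $s\le1$ it has no tuning parameter. For larger $s$ it needs only an upper bound on $s$. If the parameters are supplied, a variant is perfect and has the same rejection rate.

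Section 2 sets up the problem. Section 3 gives the algorithms and their upper bounds, and Section 4 the lower bounds. Section 5 discusses the results. Full proofs are in the appendices.

## 2. Setting

Let $\Omega=[0,1]^d$. We write $\|\cdot\|$ for the maximum norm on $\mathbb R^d$ and $|A|$ for Lebesgue measure. Integrals in $x$ are over $\Omega$.

### 2.1 Description of the problem

We begin with the model of Achddou et al. (2019).

**Definition 1 (ARS algorithm).** At each step $t\le n$, the algorithm chooses a function $G_t\ge0$ with $M_t=\int G_t\in(0,\infty)$, as a measurable and possibly randomized function of the past. It draws $X_t$ from $G_t/M_t$, observes $f(X_t)$, and accepts $X_t$ with probability $\min\{1,f(X_t)/G_t(X_t)\}$.

**Definition of the loss.** Let $V_t$ be the event that $G_i\ge f$ on $\Omega$ for all $i\le t$. The loss $L_n$ is the number of rejections if $V_n$ holds, and $n$ otherwise. An algorithm for which $V_n$ always holds is a *perfect sampler*, by the following form of a result of Achddou et al.

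**Lemma 2.** *For any ARS algorithm and any density $f$, there is an i.i.d. sequence $Y_1,Y_2,\dots$ with density $f$ such that, on $V_n$, the accepted points form an initial segment of this sequence.*

For unknown smoothness we use a second model. Every output must still be an evaluated point, but decisions may be postponed, and we measure the error in the law of the output.

**Definition 3 (Selection sampler).** The sampler receives an integer $N$ and can evaluate $\phi=zf$, where $z>0$ is unknown. It makes a random finite number $N+W$ of adaptively chosen evaluations. It returns an ordered list of $N$ of the evaluated points and rejects the other $W$. Its *error* $\varepsilon(\phi)$ is the total variation distance between the law of this list and $f^{\otimes N}$.

### 2.2 Assumptions

For $s>0$ put $\nu=\lceil s\rceil-1$, and for $f\in C^\nu(\Omega)$ let
$$[f]_s=\max_{\alpha_1+\dots+\alpha_d=\nu}\ \sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{\|x-y\|^{s-\nu}} .$$

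**Assumption 4.** For some $s>0$, $H>0$ and $0<c<1$, the target belongs to
$$\mathcal F=\mathcal F(s,H,c)=\Big\{f:\ [f]_s\le H,\ \ f\ge c,\ \ \int f=1\Big\}.$$

We write $\mathcal F^+=\{zf:z>0,\ f\in\mathcal F\}$. The minimax loss of ARS algorithms is
$$\mathcal R_n=\inf_{A}\ \sup_{f\in\mathcal F}\ \mathbb E_fL_n(A).$$

**Remarks.** For $s\le1$ this is the class of Achddou et al., and $f\le1+H$. They require $f>c$, which changes nothing because our lower bounds use only such densities.

For every $s$, the class is equicontinuous and bounded by a constant $B=B(s,H,d)$. Indeed, the remainders of the Taylor expansions of order $\nu$ at the origin have these two properties. The Taylor polynomials are then bounded in $L^1$, hence in every norm.

## 3. The Algorithms

### 3.1 Description of the cone sampler

Let $s\le1$. The algorithm CONE is the ARS algorithm with envelopes
$$G_t(x)=\min\Big\{1+H,\ \min_{i<t}\big(f(X_i)+H\|x-X_i\|^s\big)\Big\}.$$
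Since $G_t\ge f$, it is a perfect sampler. It uses neither $c$ nor $n$. One can draw $X_t$ by rejection from the constant $1+H$. This takes at most $1+H$ trials on average and requires neither $M_t$ nor any new evaluation of $f$.

### 3.2 Upper bound on the loss of the cone sampler

For $v\in\mathbb R^d$ define
$$\rho_v(\xi)=H\|\xi\|^s+v\cdot\xi,\qquad \omega(v)=|\{\xi\in\mathbb R^d:\rho_v(\xi)<1\}|\in(0,\infty].$$
For $f\in\mathcal F$, put $v_f=0$ if $s<1$. If $s=1$, put $v_f=\nabla f$ at interior points of differentiability, and $v_f=0$ on the remaining null set. In both cases $\rho_{v_f(x)}$ is nonnegative and positively homogeneous of degree $s$. Set
$$\kappa(f)=\Gamma(1+a)\int\big(f(x)\,\omega(v_f(x))\big)^{-a}dx,\qquad \kappa^*=\sup_{f\in\mathcal F}\kappa(f),\qquad S_n=\sum_{t=1}^nt^{-a}.$$
Thus $S_n\sim n^{1-a}/(1-a)$, except when $s=d=1$, where $S_n\sim\log n$. Computing $\omega$ gives
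$$\kappa(f)=\frac{H\,\Gamma(1+a)}{2^s}\int f^{-a}\quad(s<1),\qquad\qquad \kappa(f)=\int\frac{H^2-f'^2}{2Hf}\quad(s=d=1).\tag{1}$$

**Theorem 5.** *Let $0<s\le1$. As $n\to\infty$,*
$$\sup_{f\in\mathcal F}\mathbb E_fL_n(\mathrm{CONE})\le(\kappa^*+o(1))\,S_n .$$
*Moreover, $\mathbb E_fL_n(\mathrm{CONE})\le(\kappa(f)+o(1))S_n$ for each fixed $f\in\mathcal F$.*

**Sketch of the proof.** An accepted point $Y$ bounds the gap $G_t(x)-f(x)$ by $f(Y)-f(x)+H\|Y-x\|^s$. The worst density may depend on $n$ and oscillate at the spacing of the sample, so the increment $f(Y)-f(x)$ cannot be expanded pointwise. After rescaling, however, it converges weakly in $x$, while the law of $Y-x$ converges strongly. This is enough to pass to the limit. See Appendix B.

### 3.3 Description of the calibrated sampler

The algorithm CAL is a selection sampler. It takes an integer $\ell\ge1$ and adapts to all $s\le\ell$.

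Let $\Pi$ be a Poisson process of unit intensity on $\Omega\times(0,\infty)$. To *evaluate* a point $p=(x,y)$ is to query $\phi$ at its location $x$. Put $\tau(p)=y/\phi(x)$. Listed by increasing $\tau$, the locations are i.i.d. with density $f$. The algorithm tries to find the first $N$ points of this list while evaluating few others.

1. **Pilot.** Evaluate all points with $y\le\sqrt N$. If there are none, query $\phi(0)$ instead. Let $\phi_-$ be half the smallest value seen, and $\phi_+$ twice the largest. Put $m=N\phi_-/(8\phi_+)$ and $b=\sqrt N+m$.
2. **Learning.** Evaluate all points with $\sqrt N<y\le b$, and build the function $G$ of Definition 6.
3. **Selection.** Put $\sigma(p)=y/G(x)$, and go through the points with $y>b$ by increasing $\sigma$. On reaching $p$, stop if at least $N$ evaluated points of $\Pi$ have $\tau\le\sigma(p)$. Otherwise evaluate $p$ and continue.
4. **Output.** Return the locations of the $N$ evaluated points of $\Pi$ with smallest $\tau$, in that order.

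With high probability, every point evaluated in steps 1 and 2 is returned, so learning causes no rejection.

To define $G$, let $D$ be the dimension of the space of polynomials of total degree less than $\ell$. Fix disjoint cubes $Q_1,\dots,Q_D\subset\Omega$ of equal volume $\beta>0$ and a constant $\Lambda$ such that
$$\sup_\Omega|P|\le\Lambda\max_i|P(z_i)|$$
for every such polynomial $P$ and all $z_i\in Q_i$. By continuity, small cubes around any unisolvent set of interior points will do. For $\ell=1$, take $Q_1=\Omega$.

**Definition 6 (Calibrated envelope).** Let $k_j=\lceil2^{-j}m^{1/d}\rceil$, and let $j_*$ be the first $j\ge0$ with $k_j=1$. Inside $\{\sqrt N<y\le b\}$, fix disjoint horizontal strips: a calibration strip of height $m/2$, and a training strip of height $m_j=m/(2(j+1)(j+2))$ for each level $0\le j\le j_*$. At level $j$:

- Partition $\Omega$ into $k_j^d$ equal cubic cells. A cell is *usable* if each of its rescaled copies of $Q_1,\dots,Q_D$ contains the location of a point of training strip $j$. Let $U_j$ be the union of the usable cells.
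- On each usable cell, let $\hat\phi_j$ be the polynomial of degree less than $\ell$ that interpolates $\phi$ at the location of the lowest such point in each copy.
- Let $\lambda_j$ be the maximum of $(\phi-\hat\phi_j)_+$ over the calibration locations in $U_j$, or $0$ if there are none.

Set $G(x)=\hat\phi_j(x)+\lambda_j$ for the smallest $j$ with $x\in U_j$, and $G(x)=\phi_+$ if there is no such $j$. Finally, truncate $G$ to $[\phi_-,\phi_+]$.

**The variant with known parameters.** Suppose $(s,H,c)$ is given. Take $\ell=\lceil s\rceil$ and let $w$ be the first value observed. Use instead $\phi_-=cw/B$, $\phi_+=Bw/c$ and $\lambda_j=w\eta_j/c$, where
$$\eta_j=(1+\Lambda)\,e^d\,H\,2^{js}m^{-a}.\tag{2}$$

### 3.4 Upper bound for the calibrated sampler

**Theorem 7.** *Fix $\ell\ge1$. For all $0<s\le\ell$, $H>0$ and $0<c<1$, there is a constant $C=C(s,H,c,d,\ell)$ such that CAL satisfies*
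$$\mathbb E_\phi W\le C\,N^{1-s/d}\qquad\text{and}\qquad\varepsilon(\phi)\le C\,N^{-s/d}$$
*for all $N\ge1$ and all $\phi\in\mathcal F^+(s,H,c)$. The variant with known parameters satisfies the first bound and has $\varepsilon(\phi)=0$.*

**Sketch of the proof.** The function $G$ need not be an envelope. Calibration confines its violations to a set of volume about $1/N$, and smoothness limits their depth to about $N^{-a}$. The missing mass is therefore $O(N^{-1-a})$, and the probability that it affects any of the $N$ outputs is $O(N^{-a})$. The excess mass is $O(N^{-a})$, which controls the rejections. Training each level on its own strip lets us sum over the levels without a logarithm. See Appendix C.

## 4. Minimax Lower Bounds on the Rejection Rate

For $s\le1$, call $f\in\mathcal F$ *regular* if it is Lipschitz, $[f]_s<H$ and $\min f>c$. The uniform density is regular. The next bound holds at every regular density, and it covers algorithms whose envelopes are sometimes wrong.

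**Theorem 8.** *Let $0<s\le1$. Consider a sequence of ARS algorithms, one for each budget $n$, such that*
$$\delta_n:=\sup_{g\in\mathcal F}\mathbb P_g(V_n^c)\to0 .$$
*This holds in particular if their worst-case expected loss on $\mathcal F$ is $o(n)$. Then, for every regular $f$,*
$$\liminf_{n\to\infty}\ \mathbb E_fL_n/S_n\ \ge\ \kappa(f).$$

**Sketch of the proof.** If no evaluation has fallen near $x$, the data are consistent with a density that has a cone at $x$ and a few compensating dips elsewhere. The envelope must then cover the tip of the cone. An algorithm with few rejections cannot avoid such holes, because nearly all its evaluations are i.i.d. draws from $f$. See Appendix D.

**Corollary 9 (Exact minimax loss).** *For $0<s\le1$,*
$$\mathcal R_n=(\kappa^*+o(1))\,S_n,\qquad\text{where}\quad 1\le\frac{\kappa^*}{2^{-s}H\,\Gamma(1+a)}\le c^{-a}.$$
*If $s=d=1$ and $H\le1$, then $\mathcal R_n\sim\frac H2\log n$.*

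For selection samplers, write $\mathbb E_1$ for the expectation when $\phi\equiv1$.

**Theorem 10.** *For all $s,H>0$ and $0<c<1$, there are $c_0>0$ and $N_0$ such that every selection sampler with $N\ge N_0$ satisfies*
$$\frac{\mathbb E_1W}{N}+2\sup_{\phi\in\mathcal F^+}\varepsilon(\phi)\ \ge\ c_0N^{-s/d}.$$

The proof is in Appendix E. The bound also applies to samplers that know $(s,H,c)$.

## 5. Discussion

**The constant.** Corollary 9 closes both the logarithmic gap and the gap between the constants in Achddou et al. (2019). Their lower bound has a constant that decays like $4^{-d}$. The true constant $\kappa^*$ tends to $2^{-s}H$ as $d\to\infty$ with $(s,H,c)$ fixed.

**Adaptation.** Achddou et al. observe that NNARS needs the correct exponent. Theorem 8 shows that, under their loss, every algorithm has this limitation. Reliability on $\mathcal F(s,H,c)$ costs at least $(2^{-s}H\Gamma(1+a)-o(1))S_n$ on the uniform density, which belongs to every smoother class.

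Theorems 7 and 10 show that the sum of the rejection rate and the error has minimax order $N^{-s/d}$, whether or not the parameters are known. The error of CAL is also unavoidable. A sampler that achieves the rejection rate of some smoother class has $\mathbb E_1W=o(N^{1-s/d})$, so its worst-case error on $\mathcal F^+(s,H,c)$ is at least of order $N^{-s/d}$.

**Postponed decisions.** These help even perfect samplers. For $s=d=1$, the variant of CAL rejects $O(1)$ points on average, while the minimax loss of ARS algorithms grows like $\log n$. For $s>d$, the probability that it rejects any point tends to zero.

**Scope.** Both models require each output to have been evaluated. The lower bounds therefore say nothing about squeeze methods, which accept some points without evaluating them.

## 6. Conclusion

The cone envelope is asymptotically minimax for adaptive rejection sampling with $s\le1$, including the constant. A calibrated envelope attains the optimal order without knowledge of the class, at the smallest possible order of total variation error. We have not determined exact constants for $s>1$ or for selection samplers. We also leave open whether the guarantees of Theorem 7 can be obtained with immediate decisions.

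## Appendix A. Proof of Lemma 2

Modify the run so that it uses $G_t=f$ from the first step at which $G_t\ge f$ fails, and also at all steps after $n$. On $V_n$ the first $n$ steps are unchanged. Let $Y_1,Y_2,\dots$ be the accepted points of the modified run.

Given the past and $G_t$, the probability that $X_t$ is accepted and lies in a set $A$ is $M_t^{-1}\int_Af$. Let $E$ be an event determined by $Y_1,\dots,Y_j$. Let $E_t$ be the event that $E$ holds and exactly $j$ points were accepted before step $t$. Then
$$\mathbb P(E,\ Y_{j+1}\in A)=\Big(\sum_t\mathbb E\big[\mathbf 1_{E_t}M_t^{-1}\big]\Big)\int_Af .$$
Taking $A=\Omega$ shows that the sum equals $\mathbb P(E)$. So $Y_{j+1}$ has density $f$ and is independent of $Y_1,\dots,Y_j$. ∎

## Appendix B. Proof of Theorem 5

### B.1 The envelope of an i.i.d. sample

For $Y_1,\dots,Y_m$ i.i.d. with density $f\in\mathcal F$, put
$$Z_m=\int\Big(\min\Big\{1+H,\ \min_{i\le m}\big(f(Y_i)+H\|x-Y_i\|^s\big)\Big\}-f(x)\Big)dx,\qquad\Delta_m(f)=\mathbb EZ_m\le H.$$

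**Lemma 11.** *Let $m\to\infty$ along a sequence of integers, and let $f_m\in\mathcal F$ converge uniformly to $f$. Then $\limsup m^a\Delta_m(f_m)\le\kappa(f)$.*

**Proof.** Put $h=m^{-1/d}$ and $v=v_f$. Fix $\lambda>0$ and define
$$r_x(\xi)=\rho_{v(x)}(\xi)+\lambda\|\xi\|^s,\qquad\omega_\lambda(x)=|\{r_x<1\}|.$$
Then $\lambda\|\xi\|^s\le r_x(\xi)\le(2H+\lambda)\|\xi\|^s$. By homogeneity, $|\{r_x<u\}|=\omega_\lambda(x)u^{1/a}$, so the level sets of $r_x$ are null.

*Strong convergence.* Draw $Y_1,\dots,Y_m$ from $f_m$. For each $x$, select the point $Y$ among them that minimizes $r_x(Y-x)$. The vector $(Y-x)/h$ has density
$$K_m(x,\xi)=\mathbf 1_\Omega(x+h\xi)\,f_m(x+h\xi)\,\big(1-\pi_m(x,\xi)\big)^{m-1},$$
where $\pi_m(x,\xi)$ is the $f_m$-mass of $\{y\in\Omega:r_x(y-x)<r_x(h\xi)\}$. For interior $x$,
$$K_m(x,\xi)\to K(x,\xi):=f(x)\exp\big(-f(x)\,\omega_\lambda(x)\,r_x(\xi)^{1/a}\big).$$

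Let $\zeta=(\lambda/(2H+\lambda))^{1/s}$. If $x+h\xi\in\Omega$, the set defining $\pi_m$ contains every $y\in\Omega$ with $\|y-x\|<\zeta h\|\xi\|$, and this radius is at most $1$. Hence $\pi_m\ge c\zeta^d\|\xi\|^d/m$. For $m\ge2$ it follows that
$$K_m(x,\xi)\le(1+H)\exp(-c\zeta^d\|\xi\|^d/2).$$
Dominated convergence gives
$$\iint\|\xi\|^s\,|K_m-K|\,dx\,d\xi\to0.\tag{3}$$

*Weak convergence.* Let $q_m(x,\xi)=h^{-s}(f_m(x+h\xi)-f_m(x))$ if $x+h\xi\in\Omega$, and $q_m=0$ otherwise. Then $|q_m|\le H\|\xi\|^s$. Fix $\xi$, and let $\varphi$ be smooth with compact support in $(0,1)^d$. For small $h$,
$$\int\varphi\,q_m\,dx=h^{1-s}\int f_m(x)\,\frac{\varphi(x-h\xi)-\varphi(x)}h\,dx .$$
This tends to $0$ if $s<1$, and to $-\int f\,\nabla\varphi\cdot\xi=\int\varphi\,\nabla f\cdot\xi$ if $s=1$. In both cases
$$\int\varphi\,q_m\,dx\to\int\varphi\ v\cdot\xi\,dx.\tag{4}$$
Since $q_m(\cdot,\xi)$ is uniformly bounded, (4) extends to all $\varphi\in L^1(\Omega)$.

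*Conclusion.* Keeping only the selected point in the minimum gives
$$m^a\Delta_m(f_m)\le\iint K_m\,\big(q_m+H\|\xi\|^s\big)\,dx\,d\xi .$$
By (3), replacing $K_m$ by $K$ changes the right side by $o(1)$. Apply (4) with $\varphi=K(\cdot,\xi)$, and then dominated convergence in $\xi$. The right side converges to
$$\iint K\,\rho_{v(x)}(\xi)\,dx\,d\xi\ \le\ \iint K\,r_x(\xi)\,dx\,d\xi\ =\ \Gamma(1+a)\int(f\omega_\lambda)^{-a}.$$
The equality holds because $f(x)\omega_\lambda(x)r_x(\xi)^{1/a}$ is standard exponential under the density $K(x,\cdot)$. Finally, $\omega_\lambda(x)\uparrow\omega(v(x))$ as $\lambda\downarrow0$, so the last expression decreases to $\kappa(f)$. ∎

### B.2 Proof of Theorem 5

Continue the run of CONE as in Appendix A. Between the $m$th and $(m+1)$th acceptances we have $M_t\le1+Z_m$, where $Z_m$ is computed from the first $m$ accepted points. Conditionally on the run up to the $m$th acceptance, the number of rejections in this period is therefore dominated by a geometric variable of mean $Z_m$. By Lemma 2,
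$$\mathbb E_fL_n\le\sum_{m=0}^{n-1}\Delta_m(f).$$

Since $S_n\to\infty$, Lemma 11 with $f_m=f$ gives the bound for fixed $f$. For the uniform bound, $\mathcal F$ is compact in the uniform norm by the Arzelà–Ascoli theorem. Applying Lemma 11 to convergent subsequences of near-maximizers of $\Delta_m$ gives
$$\limsup_m\ m^a\sup_{f\in\mathcal F}\Delta_m(f)\le\kappa^*.$$
Summing over $m$ completes the proof. ∎

## Appendix C. Proof of Theorem 7

Multiplying $\phi$ by a constant multiplies $G$ by the same constant and changes no decision. We may therefore assume $\phi=f\in\mathcal F$. In this appendix, $C$ denotes constants that depend only on $(s,H,c,d,\ell)$. In both variants, we always have
$$1/C\le\phi_-\le G\le\phi_+\le C,\qquad N/C\le m\le N .$$

Let $\mathcal G$ be the event that the pilot strip is nonempty and $\phi_-\le f\le\phi_+$ on $\Omega$. By equicontinuity, there is a fixed partition of $\Omega$ into cubes on which every $f\in\mathcal F$ oscillates by at most $c/2$. If each of these cubes contains a pilot location, then $\mathcal G$ holds. Hence
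$$\mathbb P(\mathcal G^c)\le Ce^{-\sqrt N/C}.$$
On $\mathcal G$ we have $\phi_+\ge1$, so $m\le N\min f/8$. For $N\ge64/c^2$ this gives
$$b\le\tfrac14N\min f\qquad\text{on }\mathcal G.\tag{5}$$

Write $e_+=\int(G-f)_+$ for the excess mass and $e_-=\int(f-G)_+$ for the missing mass.

### C.1 The calibrated envelope

**Lemma 12.** *We have $\mathbb E[\mathbf 1_{\mathcal G}\,e_+]\le CN^{-a}$ and $\mathbb E[\mathbf 1_{\mathcal G}\,e_-]\le CN^{-1-a}$. In the variant with known parameters, $G\ge f$ always.*

**Proof.** A cell of level $j$ has side at most $2^jm^{-1/d}$. On this cell, $f$ is within $e^dH2^{js}m^{-a}$ of a Taylor polynomial of degree $\nu<\ell$. Interpolation reproduces that polynomial and has norm at most $\Lambda$. With $\eta_j$ from (2), we obtain
$$|f-\hat\phi_j|\le\eta_j\quad\text{on }U_j.\tag{6}$$
For CAL it follows that $0\le\lambda_j\le\eta_j$. For the variant, $\eta_j\le\lambda_j\le C\eta_j$ and $\phi_+\ge B$, so $G\ge f$.

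Since $e_\pm\le C$, we may assume $N$ is large enough that $m\ge1$. Condition on a pilot for which $\mathcal G$ holds. Truncation then increases neither $(G-f)_+$ nor $(f-G)_+$. The strips carry independent Poisson processes.

For $j\le j_*$ we have $k_j\le2^{1-j}m^{1/d}$. A union bound over the $D$ subcubes of a cell gives, for every $x$,
$$\mathbb P(x\notin U_j)\le De^{-\beta m_j/k_j^d}\le p_j:=D\exp\Big(-\frac{\beta\,2^{jd}}{2^{d+1}(j+1)(j+2)}\Big).$$
Put $U_{-1}=\emptyset$ and $p_{-1}=1$. Then $\sum_{j\ge0}2^{js}p_{j-1}\le C$. Since $2^{j_*}\ge m^{1/d}$, also $p_{j_*}\le C2^{-j_*s}\le Cm^{-a}$.

Level $j$ is used at $x$ only if $x\notin U_{j-1}$. By (6),
$$\mathbb Ee_+\le C\sum_{j\le j_*}p_{j-1}\eta_j+p_{j_*}\phi_+\le Cm^{-a}.$$

For the missing mass, put $R_j=f-\hat\phi_j$ on $U_j$. Then
$$(f-G)_+(x)\le\sum_{j\le j_*}\eta_j\,\mathbf 1\{x\notin U_{j-1}\}\,\mathbf 1\{x\in U_j,\ R_j(x)>\lambda_j\}.$$
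The first indicator depends only on training strip $j-1$. The second depends only on training strip $j$ and the calibration strip. They are therefore independent.

Condition on training strip $j$, and let $\mu(x)=|\{x'\in U_j:R_j(x')\ge R_j(x)\}|$. If $R_j(x)>\lambda_j$, this set contains no calibration location, which has probability $e^{-m\mu(x)/2}$. As for any tail distribution function, $|\{x\in U_j:\mu(x)\le u\}|\le u$. Thus
$$\int_{U_j}e^{-m\mu(x)/2}dx=\int_0^\infty\frac m2e^{-mu/2}\,\big|\{x\in U_j:\mu(x)\le u\}\big|\,du\le\frac2m .$$
Therefore $\mathbb Ee_-\le(2/m)\sum_jp_{j-1}\eta_j\le Cm^{-1-a}$. Since $m\ge N/C$, the lemma follows. ∎

### C.2 The selection step

**Lemma 13.** *In both variants,*
$$\varepsilon(f)\le2N\,\mathbb E[\mathbf 1_{\mathcal G}e_-]+Ce^{-\sqrt N/C},\qquad \mathbb EW\le C\,\mathbb E\big[\mathbf 1_{\mathcal G}(Ne_++N^2e_-)\big]+Ce^{-\sqrt N/C}.$$
*If $G\ge f$ always, then $\varepsilon(f)=0$.*

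**Proof.** In the coordinates $(x,\tau)$, the process $\Pi$ has intensity $f(x)\,dx\,d\tau$. The values of $\tau$ thus form a Poisson process of rate one, and the ordered locations are i.i.d. with density $f$. Let $T$ be the $(N+1)$th smallest value of $\tau$, and let $\mathcal I$ be the set of the $N$ points with $\tau<T$. If all of $\mathcal I$ is evaluated, the algorithm returns it. So $\varepsilon(f)$ is at most the probability that some point of $\mathcal I$ is not evaluated. We ignore ties between distinct points, which have probability zero.

*The case $G\ge f$.* Here $\tau\ge\sigma$. When the algorithm stops at $p$, every unevaluated point has $\tau\ge\sigma(p)$, while $N$ evaluated points have $\tau\le\sigma(p)$. Hence $\mathcal I$ has been evaluated and $\varepsilon(f)=0$.

*A crude bound on $W$.* We always have $\tau/C_0\le\sigma\le C_0\tau$ for a constant $C_0\ge1$. If step 3 reaches a point with $\sigma\ge C_0T$, then all of $\mathcal I$ has been evaluated and the algorithm stops. Points with $y\le b$ have $\tau\le CN$. Hence
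$$W\le2+W',\qquad W'=\#\{p\in\Pi:\ T<\tau(p)\le C(N+T)\}.\tag{7}$$
Given $T$, the variable $W'$ is Poisson with mean at most $C(N+T)$. So $\mathbb EW^2\le CN^2$. This proves the lemma for bounded $N$, and we now assume $N\ge64/c^2$.

Let $\mathcal G'=\mathcal G\cap\{N/2\le T\le2N\}$. Since $T$ has the Gamma$(N+1)$ law, $\mathbb P(\mathcal G'^c)\le Ce^{-\sqrt N/C}$. By Cauchy–Schwarz, $\mathbb E[W\mathbf 1_{\mathcal G'^c}]\le Ce^{-\sqrt N/C}$ as well.

*The conditional law.* Let $N_b$ be the number of points with $y\le b$. These points determine $G$. Given them, the rest of $\Pi$ is a unit Poisson process on $\{y>b\}$, because $b$ is determined by the pilot.

On $\mathcal G'$, inequality (5) shows that the $N_b$ low points have $\tau\le N/4\le T/2$. They therefore belong to $\mathcal I$, and $T$ is the $(N+1-N_b)$th smallest value of $\tau$ above height $b$. Also $Tf>b$ on $\Omega$. Condition on the low points and on $T$, within $\mathcal G'$. The remaining points then form three independent groups:

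1. $N-N_b$ independent uniform points in $\{b<y<Tf(x)\}$, a region of volume $T-b\ge T/2$;
2. one point $p^*=(X^*,Tf(X^*))$, where $X^*$ has density $f$;
3. a unit Poisson process on $\{y>Tf(x)\}$.

The probabilities below are conditional. The expected number of group 1 points in a set $A$ is at most $2N|A|/T$.

*The error.* Let $F$ be the event that some group 1 point has $\sigma\ge T$. Such a point lies in $\{TG(x)\le y<Tf(x)\}$, which has volume $Te_-$. So $\mathbb P(F)\le2Ne_-$.

Suppose $F$ does not occur and the algorithm stops at $p$. If $\sigma(p)<T$, then the $N$ evaluated points with $\tau\le\sigma(p)$ form $\mathcal I$. If $\sigma(p)\ge T$, then all of group 1 precedes $p$ and has been evaluated. In both cases the output is $\mathcal I$. This proves the bound on $\varepsilon(f)$.

*The rejections.* The count $W'$ in (7) depends only on group 3, so it is independent of $F$. Hence
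$$\mathbb E[W\mathbf 1_F]\le CN\,\mathbb P(F)\le CN^2e_- .$$

Outside $F$, only points of groups 2 and 3 are rejected, and step 3 evaluates no point with $\sigma\ge T$. The evaluated points of group 3 thus lie in $\{Tf(x)<y<TG(x)\}$. The expected number of points in this region is $Te_+\le2Ne_+$.

It remains to consider $p^*$. Write $\sigma(p^*)=Tr$ with $r=f(X^*)/G(X^*)$, and note that
$$\mathbb E(1-r)_+=\int\frac fG\,(G-f)_+\le e_+ .$$
If $p^*$ is evaluated, then some point of $\mathcal I$ either has $\tau>Tr$ or has not yet been evaluated. For a low point this forces $r<1/2$, which has probability at most $2e_+$. For a group 1 point it forces
$$Tr\min(f,G)(x)<y<Tf(x).$$
This region has volume at most $T\big(e_-+(1-r)_+\big)$, because $f-r\min(f,G)\le(f-G)_++(1-r)_+f$. So $p^*$ is evaluated with probability at most $2e_++2N(e_-+e_+)$.

Adding these contributions and removing the conditioning proves the bound on $\mathbb EW$. ∎

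Theorem 7 follows by inserting Lemma 12 into Lemma 13. ∎

## Appendix D. Proofs of Theorem 8 and Corollary 9

### D.1 Setting

Fix a regular $f$ and put $\gamma=H-[f]_s>0$. If the lower limit in Theorem 8 is infinite, there is nothing to prove. Otherwise we work along a subsequence that attains it, so that $\mathbb E_fL_n=O(S_n)$. Put $t_n=\lceil S_n\log n\rceil$. Then
$$t_n\to\infty,\qquad \mathbb E_fL_n/t_n\to0,\qquad S_{t_n}/S_n\to0.\tag{8}$$

Fix $u>0$. For $t_n\le t<n$ and $x\in\Omega$, define
$$\chi(y)=f(x)+ut^{-a}-H\|y-x\|^s,\qquad A_x=\{y\in\Omega:\chi(y)>f(y)\}.$$
Let $E_x$ be the event that none of $X_1,\dots,X_t$ lies in $A_x$. We have
$$\chi(y)-f(y)\le ut^{-a}-\gamma\|y-x\|^s.\tag{9}$$
So $A_x$ lies within distance $(u/\gamma)^{1/s}t^{-1/d}$ of $x$, and $\int(\chi-f)_+\le C_1t^{-1-a}$. The constants $C_1$, $C_2$ and $J$ in this appendix depend only on $(u,\gamma,s,d)$.

### D.2 The envelope must cover a hidden cone

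**Lemma 14.** *There is an integer $J$ such that, for all large $n$, all $t_n\le t<n$ and all $x\in\Omega$,*
$$\mathbb P_f\big(E_x,\ G_{t+1}(x)<f(x)+ut^{-a}\big)\le2^J\delta_n .$$

**Proof.** Divide $\Omega$ into $k^d$ equal open cubic cells, where $k=\lceil(4t)^{1/d}\rceil$. Call a cell *remote* if all its points satisfy
$$\gamma\|y-x\|^s\ge ut^{-a}+\gamma k^{-s}.$$
At most $C_2$ cells are not remote.

Let $U$ be a union of $J$ remote cells, and put $\psi(y)=\gamma\operatorname{dist}(y,\mathbb R^d\setminus U)^s$. Then
$$[\psi]_s\le\gamma,\qquad0\le\psi\le\gamma k^{-s},\qquad\int\psi\ge J\gamma(4k)^{-s}(2k)^{-d}.$$
Since $k\le2(4t)^{1/d}$, we can fix $J$ so that $\int\psi\ge C_1t^{-1-a}$. Set $\theta=\int(\chi-f)_+\big/\int\psi\in[0,1]$ and
$$g=\max\{f-\theta\psi,\ \chi\}.$$

Both functions in the maximum have Hölder constant at most $H$, so $[g]_s\le H$. By (9), $\chi\le f-\psi$ on $U$. Hence $g=f-\theta\psi+(\chi-f)_+$ and $\int g=1$. For large $n$ we have $g\ge\min f-\gamma k^{-s}>c$. Thus $g\in\mathcal F$. Moreover, $g=f$ outside $A_x\cup U$, and $g(x)=f(x)+ut^{-a}$.

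Run the algorithm on $f$ and on $g$ with the same randomness. If the first $t$ points of the run on $f$ avoid $A_x\cup U$, both runs choose the same $G_{t+1}$. If also $G_{t+1}(x)<g(x)$, then $V_n$ fails for $g$. Therefore
$$\mathbb P_f\big(E_x,\ G_{t+1}(x)<f(x)+ut^{-a},\ X_1,\dots,X_t\notin U\big)\le\delta_n .$$

Now choose the $J$ remote cells uniformly at random. The points $X_1,\dots,X_t$ occupy at most $t$ cells, and $k^d-C_2-J\ge2t$ for large $n$. Whatever these points are, $U$ therefore avoids them with probability at least $2^{-J}$. Averaging the last display over $U$ proves the lemma. ∎

### D.3 Holes in the design

Put $\Psi(u)=\int\exp\big(-f(x)\,\omega(v_f(x))\,u^{1/a}\big)dx$, so that $\int_0^\infty\Psi(u)\,du=\kappa(f)$.

**Lemma 15.** *We have $\displaystyle\liminf_n\ \min_{t_n\le t<n}\int\mathbb P_f(E_x)\,dx\ge\Psi(u)$.*

**Proof.** By Lemma 2, on $V_n$ the points accepted in the first $t$ steps are among $Y_1,\dots,Y_t$. Hence
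$$\mathbb P_f(E_x)\ge\Big(1-\int_{A_x}f\Big)^t-\delta_n-\mathbb P_f(A_x\text{ contains a rejected point}).$$
By (9), a given point belongs to $A_x$ only for $x$ in a set of volume at most $2^d(u/\gamma)^{1/a}/t$. There are at most $L_n$ rejected points. The integral in $x$ of the last term is thus at most $2^d(u/\gamma)^{1/a}\,\mathbb E_fL_n/t_n$, which tends to zero by (8).

Since $f$ is Lipschitz, for almost every $x$ and all $\xi$,
$$t^a\big(f(x+t^{-1/d}\xi)-f(x)\big)\to v_f(x)\cdot\xi\qquad\text{as }t\to\infty .$$
The sets $t^{1/d}(A_x-x)$ are uniformly bounded, and their indicators converge almost everywhere to that of $\{\rho_{v_f(x)}<u\}$. So
$$t\int_{A_x}f\to f(x)\,\omega(v_f(x))\,u^{1/a}.$$
By dominated convergence, $\int(1-\int_{A_x}f)^t\,dx\to\Psi(u)$. Since $t_n\to\infty$, the lemma follows. ∎

### D.4 Proof of Theorem 8

Define
$$P_{n,t}(u)=\int\mathbb P_f\big(V_{t+1},\ G_{t+1}(x)\ge f(x)+ut^{-a}\big)\,dx .$$
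By Lemma 14, $P_{n,t}(u)\ge\int\mathbb P_f(E_x)dx-(2^J+1)\delta_n$. By Lemma 15, for every $u>0$,
$$\liminf_n\ \min_{t_n\le t<n}P_{n,t}(u)\ge\Psi(u).$$

Fix $u_0>0$ and put $Z=\int\min\{G_{t+1}-f,\ u_0t^{-a}\}$. The event $V_{t+1}$ is determined before $X_{t+1}$ is drawn. On this event, $0\le Z\le u_0t^{-a}$ and $M_{t+1}\ge1+Z$. The conditional probability of rejection is then
$$1-\frac1{M_{t+1}}\ge\frac Z{1+u_0t^{-a}} .$$
Moreover, $\mathbb E_f[\mathbf 1_{V_{t+1}}Z]=t^{-a}\int_0^{u_0}P_{n,t}(u)\,du$. Fatou's lemma gives
$$\liminf_n\ \min_{t_n\le t<n}\ t^a\,\mathbb P_f(X_{t+1}\text{ is rejected})\ge\int_0^{u_0}\Psi(u)\,du .$$
Let $u_0\to\infty$ and sum over $t_n\le t<n$. By (8), $\sum_{t_n\le t<n}t^{-a}\sim S_n$. Since $L_n$ is at least the number of rejections, the theorem follows. ∎

### D.5 Proof of Corollary 9

Theorem 5 gives $\mathcal R_n\le(\kappa^*+o(1))S_n$. Algorithms with worst-case loss at most $\mathcal R_n+1$ therefore have $\delta_n\le(\mathcal R_n+1)/n\to0$. By Theorem 8, $\liminf\mathcal R_n/S_n\ge\kappa(f)$ for every regular $f$.

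It remains to see that regular densities approach $\kappa^*$. Let $f\in\mathcal F$ and $f_\lambda=(1-\lambda)f+\lambda$ with $0<\lambda<1$. Then $[f_\lambda]_s<H$ and $\min f_\lambda>c$.

- If $s=1$, then $f_\lambda$ is regular. From $\rho_{(1-\lambda)v}\ge(1-\lambda)\rho_v$ we get $\omega((1-\lambda)v)^{-a}\ge(1-\lambda)\,\omega(v)^{-a}$. So $\liminf_{\lambda\to0}\kappa(f_\lambda)\ge\kappa(f)$.
- If $s<1$, then $\kappa$ is continuous in the uniform norm by (1). Extend $f_\lambda$ to $\mathbb R^d$ by composing it with the coordinatewise projection onto $\Omega$. Then mollify, and add a constant to restore the integral over $\Omega$. These operations do not increase the Hölder constant, and they produce regular densities converging uniformly to $f_\lambda$.

This proves $\mathcal R_n\sim\kappa^*S_n$.

The uniform density gives $\kappa^*\ge\Gamma(1+a)\,\omega(0)^{-a}=2^{-s}H\Gamma(1+a)$. The upper bound on $\kappa^*$ follows from $f\ge c$ and $\omega(v_f)\ge\omega(0)$. For $s=1$, the latter inequality holds because
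$$d!\,\omega(v)=\int_{\mathbb R^d}e^{-\rho_v(\xi)}d\xi=\int_{\mathbb R^d}e^{-H\|\xi\|}\cosh(v\cdot\xi)\,d\xi .$$

Finally, let $s=d=1$ and $H\le1$. Every $f\in\mathcal F$ satisfies $|f-1|\le1/2$. The Poincaré inequality on $[0,1]$ gives
$$\int\frac1f-1=\int\frac{(f-1)^2}f\le\frac2{\pi^2}\int f'^2\le\frac3{\pi^2}\int\frac{f'^2}f .$$
By (1),
$$\kappa(f)\le\frac H2+\frac12\Big(\frac{3H}{\pi^2}-\frac1H\Big)\int\frac{f'^2}f\le\frac H2,$$
with equality for the uniform density. ∎

## Appendix E. Proof of Theorem 10

Let $\bar\varepsilon=\sup_{\phi\in\mathcal F^+}\varepsilon(\phi)$. Divide $\Omega$ into $k^d$ equal open cubic cells, where $k=\lceil(4N)^{1/d}\rceil$. Their volume $v=k^{-d}$ satisfies $2^{-d}/4\le Nv\le1/4$.

Fix a nonzero smooth function $\psi$ on $\mathbb R^d$, supported in $(0,1)^d$, with $0\le\psi\le1$ and $[\psi]_s\le H$. For a cell $Q$ with lower corner $x_Q$, put
$$\phi_Q(x)=1+k^{-s}\psi\big(k(x-x_Q)\big),\qquad\mu=k^{-s}v\int\psi\le v .$$
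Then $[\phi_Q]_s\le H$ and $\int\phi_Q=1+\mu$. So $\phi_Q\in\mathcal F^+$ for large $N$, and its normalization gives $\Omega\setminus Q$ the mass $(1-v)/(1+\mu)$.

Let $E_Q$ be the event that the sampler makes no evaluation in $Q$. It has the same probability for the inputs $1$ and $\phi_Q$, which agree outside $Q$. On $E_Q$ no output lies in $Q$. Using the input $\phi_Q$,
$$\mathbb P(E_Q)\le\Big(\frac{1-v}{1+\mu}\Big)^N+\bar\varepsilon .$$
Conversely, $E_Q$ holds if $Q$ contains neither an output nor a rejected point. Using the input $1$,
$$\mathbb P(E_Q)\ge(1-v)^N-\bar\varepsilon-\mathbb P_1(Q\text{ contains a rejected point}).$$
The average of the last probability over the cells is at most $v\,\mathbb E_1W$. Combining the two bounds gives
$$v\,\mathbb E_1W+2\bar\varepsilon\ \ge\ (1-v)^N\big(1-(1+\mu)^{-N}\big)\ \ge\ \frac34\cdot\frac{N\mu}{1+N\mu}\ \ge\ \frac35N\mu .$$
Since $v\le1/N$ and $N\mu$ is at least a positive constant times $N^{-s/d}$, the theorem follows. ∎
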